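# A Smooth Problem on Which No Short-Step Gradient Sequence Is Locally Minimizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak and Wardi showed that locally minimizing sequences satisfy a first and a second order optimality condition. We construct a coercive $C^\infty$ function on $\ell_2$, with $L$-Lipschitz gradient, on which the gradient method satisfies the first condition and violates the second along every subsequence. This happens for every starting point and all nonsummable step sizes in $(0,1/L)$. In $\mathbb R^n$, $n\ge5$, we construct such a function with a single exceptional starting point, its unique local minimizer.

We also prove a positive result in $\mathbb R^n$, for nonsummable step sizes that are fixed in advance and have supremum below $1/L$. Outside a null set of starting points, the second order condition holds whenever the sequence is bounded and its cost converges at the rate $o(1/t)$, where $t$ is the accumulated step size. For $n\ge5$, the rate $O(1/t)$ does not suffice.

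## 1. Introduction

Problems of optimal control and design are commonly posed in function spaces, where a solution need not exist and the iterates of an algorithm need not accumulate. In the unconstrained case they have the form

$$P:\ \inf\{f(x)\mid x\in X\}.\tag{1.1}$$

Polak and Wardi [1] replaced $P$ by a problem $P^s$ on a space of sequences. Its local solutions are the *locally minimizing sequences*, which they proposed as a model for what algorithms construct. Under uniform smoothness assumptions, they proved that along such a sequence the gradient tends to zero and the Hessian is asymptotically nonnegative.

We ask how far these two conditions extend to the sequences constructed, in a Hilbert space, by the gradient method

$$x_{i+1}=x_i-\alpha_i\nabla f(x_i).\tag{1.2}$$

The first order condition extends without difficulty. The second fails if the method starts at a *strict saddle*, i.e. a stationary point with a direction of negative curvature, but one expects such failures to be exceptional. Indeed, in $\mathbb R^n$, with a constant step size below $1/L$, the starting points from which (1.2) converges to a strict saddle form a null set [2,3,4]. There are versions for variable step sizes [5,6,7].

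These results do not exclude accumulation without convergence, as noted in [6, Remark 4]. The negative results we know of are more limited than ours. In [8], a chain of saddles causes an exponentially long, but finite, delay. In [6, Remark 6], one special step size collapses an open set onto a saddle.

We show that the failure can be complete. In Theorem 6.1, $P^s$ has a solution, yet no starting point and no choice of step sizes below $1/L$ produces even a locally minimizing subsequence. In finite dimensions, a coercive function has a minimizer, so one starting point must succeed. Theorem 5.1 shows that, for $n\ge5$, it may be the only one, although all other stationary points are strict saddles. For a constant step size below $1/L$, this is impossible with analytic functions, by [4,9]; see also [10] on the reachability of minimizers of semialgebraic functions. Theorem 5.2 and Proposition 5.1 identify the rate of decrease of the cost that restores the second order condition in $\mathbb R^n$.

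The auxiliary construction of Section 3 combines two known ideas. One is the spiral valley of [11,12,9]. The other is that a time-varying linear system can be stable although it is unstable at each frozen time [13]. The main step, in Section 4, passes from an open set of starting points to all of them. Its purpose resembles that of Wilson's plugs [14], but we must preserve the gradient structure, allow arbitrary step sizes, and create no local minimizers.

## 2. Gradient Sequences

Throughout, $X$ is a real Hilbert space, and *smooth* means $C^\infty$.

**Assumption 2.1:** The function $f:X\to\mathbb R$ is twice continuously Fréchet differentiable and bounded from below, and $L\triangleq\sup_x\|f_{xx}(x)\|$ is positive and finite. □

The second order optimality function of [1] is

$$\Theta^2(x)\triangleq\inf\{\langle f_{xx}(x)h,h\rangle\mid\|h\|\le1\}\le0.\tag{2.1}$$

**Definition 2.1** [1]**:** A bounded sequence $\{x_i\}$ is *locally minimizing* if there is a $\rho>0$ with the following property. Whenever $\limsup\|x_i'-x_i\|\le\rho$, we have $\limsup_{i\in I}f(x_i)\le\limsup_{i\in I}f(x_i')$ for every infinite index set $I$. □

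**Proposition 2.1** [1, Propositions 3.1 and 3.2]**:** Suppose that $\nabla f$ and $f_{xx}$ are uniformly continuous on bounded sets. Then $\nabla f(x_i)\to0$ and $\Theta^2(x_i)\to0$ along every locally minimizing sequence. □

**Definition 2.2:** Step sizes $\{\alpha_i\}$ are *admissible* if $0<\alpha_i<1/L$ for all $i$ and $t_i\triangleq\sum_{j<i}\alpha_j\to\infty$. A *gradient sequence* is a solution of (1.2) with admissible step sizes. □

The step sizes may depend on the iterates in any manner. The following fact is standard.

**Proposition 2.2:** Under Assumption 2.1, every gradient sequence satisfies

$$f(x_{i+1})\le f(x_i)-\tfrac12\alpha_i\|\nabla f(x_i)\|^2,\tag{2.2}$$

and $\nabla f(x_i)\to0$. If $f$ is coercive, the sequence is bounded.

**Proof:** Taylor's formula gives (2.2), and hence the last assertion. Let $\gamma_i=\|\nabla f(x_i)\|$. By (2.2), $\sum\alpha_i\gamma_i^2<\infty$, so $\liminf\gamma_i=0$. Since $|\gamma_{i+1}-\gamma_i|\le L\alpha_i\gamma_i$, we have $|\gamma_{i+1}^2-\gamma_i^2|\le3L\alpha_i\gamma_i^2$. Thus $\{\gamma_i\}$ converges, and its limit is zero. □

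## 3. An Invariant Set with Negative Curvature

Let $n\ge5$, let $\mathbb S$ be the unit sphere of $\mathbb R^n$, and let $\Pi(x)\triangleq x/\|x\|$. We identify a function $\Phi$ on $\mathbb S$ with $\Phi\circ\Pi$, and take its derivatives in $\mathbb R^n$. Thus $\nabla\Phi(u)\perp u$. For smooth $\Phi$, the quantity

$$\Lambda(\Phi,u)\triangleq\min\{\langle\Phi_{xx}(u)h,h\rangle\mid h\perp u,\ \|h\|=1\}$$

is continuous in $u\in\mathbb S$.

**Proposition 3.1:** There exist a smooth $F:\mathbb S\to\mathbb R$, a nonempty open set $W\subset\mathbb S$, a function $\theta:W\to\mathbb R$ and a $\bar\beta\in(0,1]$ such that:

a) $\Lambda(F,u)<-1/2$ on the closure of $W$;

b) if $u\in W$ and $0\le\beta\le\bar\beta$, then $u^+\triangleq\Pi(u-\beta\nabla F(u))\in W$;

c) for such $u$ and $\beta$, $e^{\theta(u^+)}\ge e^{\theta(u)}+\beta/2$ and $0<F(u)\le2e^{-\theta(u)}$.

**Proof:** Write $x=(w,\zeta,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$. Let $(r,\omega)$ be the polar coordinates of $w$, and put $s=\zeta/r$ and $\eta_j=y_j/r$. The functions $\omega,s,\eta_j$ are unchanged by $\Pi$. They are coordinates on $\mathbb S$ near the circle $C=\{u\in\mathbb S\mid\zeta=0,\ y=0\}$.

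Choose a smooth $2\pi$-periodic function $q_1\ge1$ with $q_1(\omega)=2e^{2(\pi-\omega)}$ on $[0,\pi]$. Let $q_2(\omega)=q_1(\omega-\pi)$, let $q_j\equiv1$ for $j\ge3$, and put

$$\lambda_j\triangleq q_j+q_j'+1,\qquad p_j(\theta)\triangleq e^\theta q_j(\theta).$$

Then $\lambda_1\le-1$ on $[0,\pi]$ and $\lambda_2\le-1$ on $[\pi,2\pi]$.

Let $\kappa$ be smooth and supported in $(-1,1)$, with $\kappa(\varphi)=1+\varphi^2$ for $|\varphi|\le1/2$. Define $T(\omega,s)=0$ for $s\le0$, and

$$T(\omega,s)\triangleq\sum_{\theta\in\omega+2\pi\mathbb Z}e^{-\theta}\kappa(1/s-\theta),\qquad s>0.$$

At most one term is nonzero. As $s\downarrow0$, each derivative of $T$ is bounded by $e^{-1/s}$ times a polynomial in $1/s$, so $T$ is smooth. Let $F$ be a smooth function on $\mathbb S$ which, near $C$, is given by

$$F=T(\omega,s)+\tfrac12\sum_j\lambda_j(\omega)\eta_j^2.\tag{3.1}$$

On $C$, the $y_j$ direction is tangent to $\mathbb S$, and the second derivative of $F$ in that direction is $\lambda_j(\omega)$. Hence $\Lambda(F,\cdot)\le-1$ on $C$.

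For a large constant $\bar\theta$, let $W$ consist of the points of $\mathbb S$ with $r>0$ and $s>0$ for which some $\theta\in\omega+2\pi\mathbb Z$ satisfies

$$\theta>\bar\theta,\qquad|1/s-\theta|<\theta^{-3},\qquad|\eta_j|<e^{-p_j(\theta)}\ \text{ for all }j.\tag{3.2}$$

This $\theta$ is unique, and $W$ is open and nonempty. Any given neighborhood of $C$ contains the closure of $W$ once $\bar\theta$ is large. So we may assume that (3.1) holds on $W$ and that a) holds.

Choose $\bar\beta\in(0,1]$ with $\bar\beta\max_{j,\omega}|\lambda_j(\omega)|\le1/2$. Let $u\in W$ and $0<\beta\le\bar\beta$; for $\beta=0$ the point does not move. Put $\tau=1/s=r/\zeta$ and $\varphi=\tau-\theta$. Below, $O$ and $o$ refer to $\theta\to\infty$, uniformly in $u$ and $\beta$. We have

$$r=1+o(1),\quad\|\nabla\theta\|=1/r,\quad\nabla\theta\perp\nabla\tau,\quad\|\nabla\tau\|^2=\frac{\tau^2+\tau^4}{r^2}=\theta^4(1+o(1)).$$

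The $y_j$ component of $\nabla F(u)$ is $\lambda_j(\theta)y_j/r^2$. Its $(w,\zeta)$ component is

$$e^{-\theta}\big[-(1+\varphi)^2\nabla\theta+2\varphi\nabla\tau\big]+O(\exp(-2e^\theta)),$$

which has norm $O(e^{-\theta})$ by (3.2).

The functions $\theta$ and $\tau$ depend only on $(w,\zeta)$. Continue them along the segment from $u$ to $u-\beta\nabla F(u)$, and mark values at its end by $+$. On this segment their second derivatives are $O(\theta^3)$. Taylor's formula therefore gives

$$\theta^+=\theta+\beta e^{-\theta}(1+o(1)),\tag{3.3}$$

$$\varphi^+=\big(1-2\beta e^{-\theta}\|\nabla\tau\|^2\big)\varphi+O(\beta e^{-\theta}).\tag{3.4}$$

Also $r^+=r(1+O(\beta e^{-\theta}))$, so that

$$\eta_j^+=\big(1-\beta\lambda_j(\theta)+o(\beta)\big)\eta_j.\tag{3.5}$$

We verify (3.2) at $u^+$, for $\bar\theta$ large. By (3.3), $\theta^+>\theta$. The coefficient of $\varphi$ in (3.4) lies in $[0,1-\beta e^{-\theta}\theta^4]$, and hence

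$$|\varphi^+|\le\theta^{-3}-\beta e^{-\theta}(\theta-O(1))<\theta^{-3}-\beta e^{-\theta}\le(\theta^+)^{-3}.$$

Since $p_j'=e^\theta(\lambda_j-1)$, (3.3) gives $p_j(\theta^+)-p_j(\theta)=\beta(\lambda_j(\theta)-1)+o(\beta)$. The factor in (3.5) is positive, so

$$|\eta_j^+|e^{p_j(\theta^+)}\le|\eta_j|e^{p_j(\theta)}e^{-\beta+o(\beta)}<1.$$

This proves b). Part c) follows from (3.3) and from $F=e^{-\theta}(1+o(1))$ on $W$. □

## 4. Barriers

We now add a level variable $\sigma>0$ and place infinitely many pairs of barriers on the way to $\sigma=0$. The first barrier of a pair can be crossed only with $u\in W$. The second can be crossed only with $u\notin W$. Between them, $u$ cannot leave $W$.

Fix $u^*\in W$ and let $Q(u)\triangleq1-\langle u,u^*\rangle$. The stationary points of $Q$ on $\mathbb S$ are $\pm u^*$, and $\Lambda(Q,-u^*)=-1$. Let $\chi:\mathbb S\to[0,1]$ be smooth, equal to $1$ on $W$, and supported in $\{\Lambda(F,\cdot)<-1/2\}$.

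Choose smooth functions $a,b:\mathbb R\to[0,\infty)$ such that

- $b$ is supported in $[0,3]$, and $b'=1$ on $[1,2]$;
- $a$ is supported in $[4,9]$, and $a=1$ on $[5,8]$.

Next, choose $\delta\in(0,1)$ so small that

$$B\triangleq\{u\in\mathbb S\mid Q(u)\le\delta\}\subset W,\qquad\delta\,(\max b)\max_{\mathbb S}\|\chi_{xx}\|\le\tfrac14.\tag{4.1}$$

Finally, choose a smooth $c:\mathbb R\to\mathbb R$, with $c(10)=0$, such that

- $c'<0$ on $(-1,10)$, and $c'=0$ elsewhere;
- $c'=-\delta$ on $[1,2]\cup[6,7]$;
- $c'<-|a'|\max|F|$ on $[4,5]\cup[8,9]$.

One pair of barriers is described by

$$g(d,u)\triangleq c(d)+b(d)Q(u)+a(d)F(u)+\delta\,b(d-5)\chi(u).\tag{4.2}$$

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,1]$, $\psi'>0$ on $(1,\infty)$, and $\psi'=1$ on $[2,\infty)$. Define $G(\sigma,u)=0$ for $\sigma\le0$, and

$$G(\sigma,u)\triangleq\psi(\sigma)+\sum_{k=0}^\infty e^{-k^2}g(-\log\sigma-10k,\,u),\qquad\sigma>0.\tag{4.3}$$

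The function $g$ and all its derivatives are bounded, and $g=0$ for $d\ge10$. Hence, as $\sigma\downarrow0$, $G$ and all its derivatives decay faster than any power of $\sigma$. Thus $G$ is smooth on $\mathbb R\times\mathbb S$. Furthermore, $G-\psi$ is constant for $\sigma\ge e$, so it is bounded together with all its derivatives.

When $-\log\sigma=10k+d$, with $k\ge0$ and $d\in[0,9]$, only the $k$-th term of (4.3) has nonzero derivatives. In particular,

$$\sigma G_\sigma=-e^{-k^2}g_d(d,u),\qquad\nabla_uG=e^{-k^2}\nabla_ug(d,u).\tag{4.4}$$

For all other $\sigma>0$, the choice of $c$ and $\psi$ gives $G_\sigma>0$.

**Proposition 4.1:** Suppose that $\sigma>0$, $G_\sigma(\sigma,u)\le0$ and $\nabla_uG(\sigma,u)=0$. Then $\Lambda(G(\sigma,\cdot),u)<0$.

**Proof:** We must be in the situation of (4.4), with $g_d\ge0$ and $\nabla_ug=0$. It suffices to show that $\Lambda(g(d,\cdot),u)<0$. For $d\in[3,5]\cup[8,9]$ we have $g_d=c'+a'F<0$, so these values do not occur.

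Suppose that $d\in[0,3]$. Then $c'(d)+b'(d)Q(u)\ge0$, so $b'(d)>0$ and $u\ne u^*$. Since $b\ge0$, it follows that $b(d)>0$. Hence $\nabla Q(u)=0$, so $u=-u^*$ and $\Lambda(g(d,\cdot),u)=-b(d)<0$.

Suppose that $d\in[5,8]$. Then $c'(d)+\delta b'(d-5)\chi(u)\ge0$, so $\chi(u)\ne0$ and $\Lambda(F,u)<-1/2$. Since $a(d)=1$, (4.1) gives $\Lambda(g(d,\cdot),u)<-1/4$. □

The next definition lists the only properties of the algorithm that the barriers use.

**Definition 4.1:** Let $K>0$. A sequence $\{(\sigma_i,u_i)\}$ in $(0,\infty)\times\mathbb S$ is *$K$-compatible* if the following hold for every $i$, with derivatives evaluated at $(\sigma_i,u_i)$:

i) $\sigma_i/2\le\sigma_{i+1}\le2\sigma_i$;

ii) if $G_\sigma\le0$, then $\sigma_{i+1}\ge\sigma_i$;

iii) if $G_\sigma\ge0$ and $\nabla_uG=0$, then $\sigma_{i+1}\le\sigma_i$;

iv) $u_{i+1}=\Pi(u_i-\beta_i\nabla_uG)$, with $0\le\beta_i\le K(1+1/\sigma_i)$. □

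**Proposition 4.2:** For every $K>0$ there is a $\rho_K>0$ such that every $K$-compatible sequence satisfies $\sigma_i\ge\rho_K\min\{\sigma_0,1\}$ for all $i$.

**Proof:** Choose an integer $k_0\ge0$ such that

$$K(1+e^{10k+7})e^{-k^2}\max(a+b)\le\bar\beta\qquad\text{for all }k\ge k_0.\tag{4.5}$$

Let $k$ be the least integer with $k\ge k_0$ and $10k\ge-\log\sigma_0$. Put $d_i=-\log\sigma_i-10k$. Then $d_0\le0$, and $|d_{i+1}-d_i|<1$ by i). We show by induction that $(d_i,u_i)$ belongs to

$$D\triangleq\big((-\infty,2]\times\mathbb S\big)\cup\big((2,3)\times B\big)\cup\big([3,7]\times W\big).$$

This holds for $i=0$. If it holds for $i$, one of five cases occurs.

*Case 1: $d_i\le1$.* Then $d_{i+1}\le2$.

*Case 2: $d_i\in[1,2]$ and $u_i\notin B$.* Here $g_d=-\delta+Q(u_i)>0$. By (4.4) and ii), $d_{i+1}\le d_i\le2$.

*Case 3: $d_i\in[1,3)$ and $u_i\in B$.* By iv), (4.4) and (4.5), there is a $\beta\in[0,1]$ such that

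$$u_{i+1}=\Pi(u_i-\beta\nabla Q(u_i))=\Pi\big((1-\beta\langle u_i,u^*\rangle)u_i+\beta u^*\big).$$

The cone generated by $B$ is convex, so $u_{i+1}\in B$. Since $d_{i+1}<4$ and $B\subset W$, the new point is in $D$.

*Case 4: $d_i\in[3,4]$ and $u_i\in W$.* Here $\nabla_ug=0$ and $g_d=c'<0$. Thus $u_{i+1}=u_i$, and iii) gives $d_i\le d_{i+1}\le5$.

*Case 5: $d_i\in[4,7]$ and $u_i\in W$.* Since $\chi=1$ on the open set $W$, we have $\nabla_ug=a(d_i)\nabla F(u_i)$. By iv), (4.5) and Proposition 3.1 b), $u_{i+1}\in W$. Also $d_{i+1}\ge3$. If $d_i\le6$, then $d_{i+1}\le7$. If $d_i\in[6,7]$, then $g_d=-\delta+\delta=0$, so $d_{i+1}\le d_i$ by ii).

Hence $d_i\le7$ for all $i$. Since $10k\le\max\{-\log\sigma_0,0\}+10k_0+10$, we may take $\rho_K=e^{-10k_0-17}$. □

## 5. Minimization in Finite Dimensions

**Theorem 5.1:** For every $n\ge5$, there is a smooth coercive $f:\mathbb R^n\to\mathbb R$, whose derivatives of each order $\ge2$ are bounded, with the following properties.

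a) The origin is the only local minimizer. Every other stationary point is a strict saddle.

b) If a solution of (1.2), with bounded nonnegative step sizes, converges to the origin, then $x_i=0$ for some $i$.

c) Every gradient sequence with $x_0\ne0$ is bounded, accumulates only at strict saddles, and satisfies $\limsup\Theta^2(x_i)<0$. None of its subsequences is locally minimizing.

**Proof:** Let $f(0)=0$, and let $f(x)\triangleq G(\|x\|^2,\Pi(x))$ for $x\ne0$. By the decay of $G$, the function $f$ is smooth and all its derivatives vanish at $0$. For large $\|x\|$, it differs from $\|x\|^2$ by a constant. With $\sigma=\|x\|^2$ and $u=\Pi(x)$,

$$\nabla f(x)=\|x\|\big(2G_\sigma u+\sigma^{-1}\nabla_uG\big),\tag{5.1}$$

and the two terms are orthogonal.

a) At a stationary point $x\ne0$ we have $G_\sigma=0$ and $\nabla_uG=0$. For a unit vector $h\perp u$,

$$\langle f_{xx}(x)h,h\rangle=2G_\sigma+\sigma^{-1}\langle G_{uu}h,h\rangle.$$

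By Proposition 4.1, this is negative for some $h$. A global minimizer exists by coercivity, so it is the origin.

b) Suppose that $0\le\alpha_i\le\bar\alpha$, that $x_i\to0$, and that $x_i\ne0$ for all $i$. Since $\|\nabla f(x)\|=o(\|x\|)$, we may discard finitely many terms and assume that

$$\alpha_i\|\nabla f(x_i)\|\le\|x_i\|/4\qquad\text{for all }i.\tag{5.2}$$

Put $\sigma_i=\|x_i\|^2$, $u_i=\Pi(x_i)$, $A_i=2\alpha_iG_\sigma$ and $V_i=\alpha_i\sigma_i^{-1}\nabla_uG$. By (5.1) and (5.2), $|A_i|\le1/4$, $\|V_i\|\le1/4$, and

$$x_{i+1}=\|x_i\|\big((1-A_i)u_i-V_i\big),\qquad\frac{\sigma_{i+1}}{\sigma_i}=(1-A_i)^2+\|V_i\|^2.$$

The second identity gives i)–iii) of Definition 4.1. The first gives iv), with

$$\beta_i=\frac{\alpha_i}{\sigma_i(1-A_i)}\le\frac{2\bar\alpha}{\sigma_i}.$$

Proposition 4.2 now contradicts $\sigma_i\to0$.

c) Since $\|x_{i+1}-x_i\|\le\alpha_iL\|x_i\|$ and $\alpha_iL<1$, no $x_i$ is zero. By Proposition 2.2, the sequence is bounded, its cost is nonincreasing, and its accumulation points are stationary. If the origin were one of them, then $f(x_i)\to\min f$ and hence $x_i\to0$, contrary to b). So all accumulation points are strict saddles. Continuity of $\Theta^2$ gives $\limsup\Theta^2(x_i)<0$, and Proposition 2.1 gives the last assertion. □

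**Remark:** If all $\alpha_i\le1/(4L)$, then (5.2) holds from the start. Hence $\|x_i\|\ge\rho\min\{\|x_0\|,1\}$, with $\rho>0$ independent of $x_0$ and of the step sizes. By the convergence of Euler's method, the same bound holds for the flow $\dot x=-\nabla f(x)$. □

Next we give a condition, weaker than convergence, under which the second order condition is recovered. Its name is borrowed from Tauberian theory.

**Definition 5.1:** A gradient sequence is *slowly oscillating* if, for every $K>1$,

$$\lim_{i\to\infty}\ \sup\{\|x_j-x_i\|\mid t_i\le t_j\le Kt_i\}=0.\qquad\square$$

Convergent gradient sequences are slowly oscillating. So are those for which

$$f(x_i)-f_\infty=o(1/t_i),\qquad f_\infty\triangleq\lim f(x_i).\tag{5.3}$$

Indeed, (2.2) and the Schwarz inequality give $\|x_j-x_i\|^2\le2(t_j-t_i)(f(x_i)-f_\infty)$ for $j\ge i$.

**Theorem 5.2:** Suppose that $f:\mathbb R^n\to\mathbb R$ satisfies Assumption 2.1. Fix admissible step sizes, independent of $x_0$, with $\sup\alpha_i<1/L$. Then the following holds for almost every $x_0$: if the gradient sequence is bounded and slowly oscillating, then $\Theta^2(x_i)\to0$.

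**Proof:** By rescaling, we may assume that $L=1$. Let $\bar\alpha=\sup\alpha_i<1$. We combine the usual cone estimate of stable manifold theory with a volume bound.

Let $\bar x$ be a point at which $H=f_{xx}(\bar x)$ has least eigenvalue $-\lambda<0$. Choose $\gamma\in(0,\lambda]$ such that all eigenvalues different from $-\lambda$ are at least $-\lambda+\gamma$. Let $U$ be an open ball about $\bar x$ on which $\|f_{xx}-H\|\le\gamma/4$.

Write the difference of two points of $U$ as $\Delta'+\Delta''$, with $\Delta'$ in the eigenspace of $-\lambda$ and $\Delta''$ orthogonal to it. Suppose that $\|\Delta''\|\le\|\Delta'\|$. After a step of size $\alpha\le\bar\alpha$, the difference is $(I-\alpha H)(\Delta'+\Delta'')$, up to an error of norm at most $\alpha\gamma\|\Delta'\|/2$. Its components therefore satisfy

$$\|\Delta''_+\|\le(1+\alpha\lambda-\alpha\gamma/2)\|\Delta'\|\le\|\Delta'_+\|.$$

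Thus the inequality $\|\Delta''\|\le\|\Delta'\|$ is preserved, and $\|\Delta'\|$ grows by a factor of at least $1+\alpha\lambda/2\ge e^{\alpha\lambda/4}$.

Consider the open set of values of $x_i$ for which $x_i,\dots,x_j\in U$. It meets each line parallel to a fixed eigenvector for $-\lambda$ in a set of diameter at most $(\operatorname{diam}U)e^{-\lambda(t_j-t_i)/4}$. By Fubini's theorem, its volume is at most $C_Ue^{-\lambda(t_j-t_i)/4}$, with $C_U$ depending only on $U$.

Each step is the identity minus a contraction. So the map $x_0\mapsto x_i$ is injective, and its Jacobian determinant is at least

$$\prod_{k<i}(1-\alpha_k)^n\ge e^{-\nu t_i},\qquad\nu\triangleq n/(1-\bar\alpha).$$

Choose an integer $K$ with $\lambda(K-1)/4>\nu$. For each integer $m\ge1$, let $i(m)$ be the first index with $t_{i(m)}\ge m$, so that $t_{i(m)}<m+1$. Let $E_m$ be the set of $x_0$ for which $x_k\in U$ whenever $i(m)\le k\le i(Km)$. The two estimates give

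$$\operatorname{vol}(E_m)\le C_U\exp\big(\nu(m+1)-\lambda(Km-m-1)/4\big),$$

which is summable. By the Borel–Cantelli lemma, almost every $x_0$ lies in only finitely many $E_m$.

Now suppose that a slowly oscillating sequence has an accumulation point in $U$. Then there are arbitrarily large $i$ such that $x_j\in U$ whenever $t_i\le t_j\le2Kt_i$. For such $i$, if large enough, $x_0\in E_m$ with $m=\lceil t_i\rceil$. Hence $x_0$ lies in a null set determined by $U$.

Countably many such balls cover $\{\Theta^2<0\}$. Thus, outside a null set of starting points, $\Theta^2$ vanishes at all accumulation points of a slowly oscillating sequence. If the sequence is bounded, it follows that $\Theta^2(x_i)\to0$. □

The rate in (5.3) cannot be relaxed to $O(1/t_i)$.

**Proposition 5.1:** For $n\ge5$, there exist a smooth $f:\mathbb R^n\to\mathbb R$ satisfying Assumption 2.1 and a nonempty open set of starting points from which every gradient sequence is bounded and satisfies

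$$f(x_i)-f_\infty=O(1/t_i),\qquad\limsup\Theta^2(x_i)<0.$$

**Proof:** Let $f$ be smooth and equal to $F\circ\Pi$ for $\|x\|\ge1$. Take $x_0$ with $\Pi(x_0)\in W$ and $\|x_0\|^2>\max\{1,1/(L\bar\beta)\}$. Since $\nabla f(x)\perp x$ for $\|x\|>1$,

$$\|x_{i+1}\|^2=\|x_i\|^2+\alpha_i^2\|\nabla f(x_i)\|^2.$$

So $\|x_i\|$ is nondecreasing and, by (2.2), bounded by some $R$.

The points $u_i=\Pi(x_i)$ follow the iteration of Proposition 3.1, with $\beta_i=\alpha_i/\|x_i\|^2\in[\alpha_i/R^2,\bar\beta]$. Hence $u_i\in W$ and $e^{\theta(u_i)}\ge t_i/(2R^2)$. It follows that $0<f(x_i)\le4R^2/t_i$ for $i\ge1$, and that $\Theta^2(x_i)\le-1/(2R^2)$. □

## 6. Minimization in Hilbert Space

To remove the exceptional starting point, we replace the level $\|x\|^2$ by a function that does not attain its infimum. We obtain one from the operator of multiplication by $t$, as in Shkarin's counterexample to Rolle's theorem [15].

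Let $\Psi$ be smooth and convex, equal to $(s-1)^2/4$ for $s\le2$, and affine for $s\ge3$. For a vector $z$ in any Hilbert space, put $\mu(z)\triangleq2\Psi'(\|z\|^2)$. Then $\mu$ is bounded. It equals $\|z\|^2-1$ when $\|z\|^2\le2$, and is at least $1$ otherwise. On $Z\triangleq L_2[0,1]$, define

$$J(z)\triangleq\Psi(\|z\|^2)+\tfrac12\int_0^1t\,\big(z(t)-\tfrac12\big)^2dt.\tag{6.1}$$

This function is smooth and coercive, and its derivatives of each order $\ge2$ are bounded. We have

$$\nabla J(z)=(\mu(z)+t)z-t/2,$$

$$\langle J_{zz}(z)h,h\rangle=\int_0^1(\mu(z)+t)h(t)^2dt+4\Psi''(\|z\|^2)\langle z,h\rangle^2.$$

**Proposition 6.1:** a) $J$ is positive and has no stationary points.

b) Suppose that $\{z_i\}$ is bounded, $\inf J(z_i)>0$ and $\nabla J(z_i)\to0$. Then, along a subsequence, there are unit vectors $h_i$ with $\limsup\langle J_{zz}(z_i)h_i,h_i\rangle<0$.

**Proof:** a) At a stationary point, $z=t/(2(\mu+t))$ with $\mu=\mu(z)\ge-1$. If $\mu<0$, this function is not in $Z$. If $\mu\ge0$, then $\|z\|\le1/2$, which forces $\mu<0$. So there is no stationary point. A zero of $J\ge0$ would be stationary, and hence $J>0$.

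b) Pass to a subsequence on which $\mu(z_i)\to\bar\mu$. If $\bar\mu>0$, then $z_i\to t/(2(\bar\mu+t))$. This limit has norm at most $1/2$, which contradicts $\bar\mu>0$. If $\bar\mu=0$, then $\|z_i\|\to1$ and $t(z_i-\frac12)\to0$ in $Z$. Hence $J(z_i)\to0$, again a contradiction.

Thus $\bar\mu<0$. Choose a unit vector $h_i\perp z_i$ supported in $[0,|\bar\mu|/2]$. Then $\limsup\langle J_{zz}(z_i)h_i,h_i\rangle\le\bar\mu/2$. □

**Theorem 6.1:** Let $X$ be a separable, infinite dimensional Hilbert space. There is a smooth coercive $f:X\to\mathbb R$, bounded from below and with bounded derivatives of each order $\ge2$, such that:

a) there is a bounded sequence along which $f$ tends to its infimum, so that $P^s$ has a solution and locally minimizing sequences exist;

b) every gradient sequence $\{\xi_i\}$, from every starting point, is bounded, has no accumulation point, and satisfies

$$\nabla f(\xi_i)\to0,\qquad\limsup_{i\to\infty}\Theta^2(\xi_i)<0;\tag{6.2}$$

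c) no solution of (1.2) with step sizes in $(0,1/L)$ has a locally minimizing subsequence.

**Proof:** Identify $X$ isometrically with $Z\times\mathbb R^5\times Z$, and write $\xi=(z,x,v)$. Take $G$ from Section 4, with $n=5$. Let $m:\mathbb R^5\to[0,1]$ be smooth, zero near the origin, and equal to $1$ for $\|x\|\ge1/4$. Define

$$\tilde G(\sigma,x)\triangleq\psi(\sigma)+m(x)\big(G(\sigma,\Pi(x))-\psi(\sigma)\big),$$

$$f(z,x,v)\triangleq J(v)+\varepsilon\Psi(\|x\|^2)+\varepsilon^2\tilde G(J(z),x).\tag{6.3}$$

Here, with $M\triangleq\sup\|J_{zz}\|$, the constant $\varepsilon\in(0,1]$ is chosen so that

$$\varepsilon\sup|\mu|\le\tfrac12,\qquad\varepsilon\sup\|\tilde G_{xx}\|\le\tfrac14,\qquad\varepsilon^2M\sup|G_\sigma|\le\tfrac18.\tag{6.4}$$

The function $\tilde G-\psi$ is bounded, together with all its derivatives, and does not depend on $\sigma$ for $\sigma\ge e$. The set $\{J\le e\}$ is bounded, and $\psi$ is affine on $[2,\infty)$. Hence $f$ is smooth, coercive and bounded from below, with bounded derivatives of each order $\ge2$. Part a) follows from coercivity.

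b) Proposition 2.2 gives boundedness and $\nabla f(\xi_i)\to0$. The $v$ component of $\nabla f$ is $\nabla J(v)$, which never vanishes. So there is no accumulation point. It remains to prove the second relation in (6.2). Note that $L\ge\|J_{zz}(0)\|=1$, so that $\alpha_i<1$.

If $\|x\|\le1/2$, then by (6.4) the second derivative of $f$ along a unit vector of $\mathbb R^5$ orthogonal to $x$ is at most $-3\varepsilon/4+\varepsilon/4=-\varepsilon/2$. So (6.2) holds if $\|x_i\|<1/2$ for all $i$. Otherwise we discard finitely many terms and assume that $\|x_0\|\ge1/2$.

Put $\sigma_i=J(z_i)>0$ and $u_i=\Pi(x_i)$. We show that $\{(\sigma_i,u_i)\}$ is $8$-compatible. As long as $\|x_i\|\ge1/2$,

$$x_{i+1}=(1-\alpha_i\varepsilon\mu(x_i))x_i-\alpha_i\varepsilon^2\|x_i\|^{-1}\nabla_uG(\sigma_i,u_i).$$

The two terms are orthogonal. The coefficient of $x_i$ is always at least $1/2$, and it is at least $1$ when $\|x_i\|\le1$. Hence $\|x_i\|\ge1/2$ for all $i$. The same formula gives iv) of Definition 4.1, with $\beta_i\le8$.

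Next, $z_{i+1}=z_i-A_i\nabla J(z_i)$, where $A_i=\alpha_i\varepsilon^2G_\sigma(\sigma_i,u_i)$ and $M|A_i|\le1/8$. By Taylor's formula,

$$\big|\sigma_{i+1}-\sigma_i+A_i\|\nabla J(z_i)\|^2\big|\le\tfrac1{16}|A_i|\,\|\nabla J(z_i)\|^2.$$

This gives ii) and iii). Since $J(z-\nabla J(z)/M)\ge0$, we have $\|\nabla J\|^2\le2MJ$. Hence $|\sigma_{i+1}-\sigma_i|\le\sigma_i/2$, which gives i). Proposition 4.2 now yields

$$\inf_iJ(z_i)>0.\tag{6.5}$$

Pass to a subsequence on which $\Theta^2(\xi_i)$ tends to its limit superior, $\sigma_i\to\bar\sigma>0$, and $u_i\to\bar u$. The radial and tangential parts of the $x$ component of $\nabla f(\xi_i)$ both tend to zero. Hence $\mu(x_i)\to0$, $x_i\to\bar u$, and $\nabla_uG(\bar\sigma,\bar u)=0$.

Suppose that $G_\sigma(\bar\sigma,\bar u)\le0$. Proposition 4.1 supplies a unit vector $h\perp\bar u$ with $\langle G_{uu}(\bar\sigma,\bar u)h,h\rangle<0$. The second derivative of $f$ at $\xi_i$ along $(0,h,0)$ converges to $\varepsilon^2$ times this number, which proves (6.2).

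Suppose instead that $G_\sigma(\bar\sigma,\bar u)>0$. The $z$ component of $\nabla f(\xi_i)$ is $\varepsilon^2G_\sigma\nabla J(z_i)$, so $\nabla J(z_i)\to0$. By (6.5), Proposition 6.1 b) supplies unit vectors $h_i$ on a further subsequence. The second derivative of $f$ at $\xi_i$ along $(h_i,0,0)$ is

$$\varepsilon^2\big(G_\sigma\langle J_{zz}(z_i)h_i,h_i\rangle+G_{\sigma\sigma}\langle\nabla J(z_i),h_i\rangle^2\big).$$

Its limit superior is negative, which again proves (6.2).

c) If $\sum\alpha_i=\infty$, apply b) and Proposition 2.1. If $\sum\alpha_i<\infty$, then (2.2) still keeps the sequence, and hence its gradients, bounded. So the sequence converges. Since $\nabla f\ne0$ at the limit, Proposition 2.1 applies again. □

**Remark:** The limit superior in (6.2) cannot be bounded away from zero uniformly in the starting point, for any function with the stated regularity and coercivity. Otherwise, late iterates from starting points of nearly minimal cost would form a globally minimizing sequence that violates Proposition 2.1. □

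## 7. Conclusions

The first order condition of [1] holds along all gradient sequences. The second order condition can fail along all of them in Hilbert space. In $\mathbb R^n$, $n\ge5$, it can fail along all but the constant sequence at the minimizer. For these problems, neither restarting the method nor randomizing its admissible step sizes yields a run that is locally minimizing.

The examples rely on flat functions and on eigenvalues that cross, and we do not claim that they persist under perturbations of $f$. They do not cover methods with momentum or with added noise; for the avoidance of certain manifolds of saddles by noisy methods, see [16]. We have not determined whether five is the least dimension for Theorem 5.1.
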